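# The Novelty Gap in Language Generation in the Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

A generator is γ-novel if, at every time, at least a γ-fraction of its outputs had not appeared in the data when they were produced. Strauss, Butoi and Cotterell introduced this relaxation and showed that, for countable collections of languages, every γ < 1 is compatible with strong precision and recall guarantees. We determine how far these guarantees extend to arbitrary collections, for deterministic generators and one new string per round from each player. If the target is fully enumerated and only finitely many hallucinations are allowed, any novelty above one half can be amplified to novelty one. The possible optimal novelty fractions in this setting are exactly $[0,\frac12]\cup\{1\}$. The gap disappears if the adversary may withhold strings. It also disappears if the number of hallucinations may grow, however slowly. We characterize all combinations of optimal fractions across full and partial enumeration, with finitely many hallucinations and with precision one. Finally, the amplification threshold becomes $k/(k+1)$ when exactly $k$ strings are revealed per round. It becomes $1-1/e$ for randomized generators that are surely eventually valid and meet the novelty quota with uniformly high probability on fixed enumerations.

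## 1 Introduction

In the model of Gold (1967) and Angluin (1980), a learner reads strings from an unknown language and must eventually name that language. Kleinberg and Mullainathan (2024) asked only that it eventually produce unseen members of the language, and proved this possible for every countable collection of candidates. Kleinberg and Wei (2025, 2026) measured how much of the target such a generator covers, including when part of the target is never revealed. Strauss et al. (2026) then relaxed two requirements. Their generators may hallucinate at a vanishing rate, and only a fraction γ of the outputs must be novel.

For countable collections, the value of γ < 1 makes no difference to the guarantees of Strauss et al. Every such value allows an eventually valid generator to recover all revealed strings, and a hallucinating generator to reach precision and recall one. Uncountable collections need not admit an eventually valid novel generator, and Li et al. (2026) characterized those that do. For the others, repeating data is an obvious way to avoid errors. Panigrahi et al. (2026) found a strict hierarchy of collections at every hallucination rate, so one might expect a similar hierarchy at every novelty fraction.

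We show that this expectation fails on exactly one interval in exactly one of four settings (Figure 1). We study the *novelty capacity* of a collection, which is the supremum of the feasible γ for deterministic generators when each player produces one new string per round. Our contributions are as follows. First, under full enumeration and eventual validity, novelty above one half implies novelty one. Second, we construct collections showing that this gap and the obvious inequalities are the only constraints on the four capacities. Third, we find the corresponding thresholds for batched adversaries and for randomized generators with sure validity. Below the capacity, the recall guarantees of Strauss et al. continue to hold. Above it, the validity requirement fails even if no recall is demanded.

| | Perfect tail precision, partial | Perfect tail precision, full | Relaxed tail precision, partial | Relaxed tail precision, full |
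|---|:-:|:-:|:-:|:-:|
| Countable collections (prior work) | $\{1\}$ | $\{1\}$ | $\{1\}$ | $\{1\}$ |
| Arbitrary collections (Theorem 2.4) | $[0,1]$ | $[0,\frac12]\cup\{1\}$ | $[0,1]$ | $[0,1]$ |
| Recall below capacity (Corollary 2.3) | $\ge\alpha$ | $1$ | $1$ | $1$ |

*Figure 1: The first two rows give the possible novelty capacities. Here α is the lower recall of the revealed set.*

## 2 Novelty capacity

### 2.1 Preliminaries

Fix an enumeration of $\Sigma^*$. The words "least" and "smallest" refer to its order. A **collection** $\mathcal T$ is a nonempty set of infinite languages, of any cardinality.

The adversary picks a target $T\in\mathcal T$ and reveals distinct strings $x_1,x_2,\ldots$ of $T$. Put $A_n=\{x_1,\ldots,x_n\}$ and $A=\bigcup_nA_n$. The **full** setting requires $A=T$. The **partial** setting allows any infinite $A\subseteq T$.

After seeing $x_n$, a **generator** outputs a string $y_n\notin G_{n-1}$, where $G_n=\{y_1,\ldots,y_n\}$ and $G=\bigcup_nG_n$. It may use the whole history, and it is deterministic except in §5. The output is **novel** if $y_n\notin A_n$. Otherwise it is a **repeat**, and a repeat is always available because $|A_n|>|G_{n-1}|$. A string is **unused** if neither player has produced it so far.

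Let $\nu_n$ be the number of novel outputs in the first $n$ rounds, and let $H_n=|G_n\setminus T|$ be the number of hallucinations. A generator has one of the following properties in a setting if the condition holds on every run of that setting.

- It is **γ-novel** if $\nu_n\ge\gamma n$ for all $n$.
- It is **eventually valid**, or has perfect tail precision, if $H_n$ is bounded.
- It has **precision one** if $H_n/n\to0$.

The lower **recall** of a set $X$ is $\liminf_n|X\cap T_n|/n$, where $T_n$ consists of the $n$ smallest strings of $T$.

**One new string per round.** Strauss et al. also permit empty rounds, which we exclude. A generator that may stay silent can delete its repeats, and then all positive values of γ are equivalent. Their algorithms for $0<\gamma<1$ do output a new string in every round. Our convention for the adversary is that of Panigrahi et al. (2026).

### 2.2 Capacity and recall

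**A warm-up.** The following collection is a variant of the first example of Panigrahi et al.

**Example 1.** Take disjoint blocks $B_1,B_2,\ldots$ with $|B_i|=2i$, and let $\mathcal U$ consist of all infinite unions of blocks. Answer each revealed string with an unused string of its block, and repeat if there is none. After $j$ reveals in $B_i$, this gives at least $\min(j,i)\ge j/2$ novel outputs there. The generator is therefore $\frac12$-novel and never hallucinates.

No 1-novel generator is eventually valid on $\mathcal U$, even in the full setting. The adversary reveals one block at a time. When it completes a block, the generator must output a string outside the revealed blocks. The adversary excludes that string's block from the target.

**Definition 2.1 (Novelty capacity).** Let $V_{\rm part}(\mathcal T)$ and $V_{\rm full}(\mathcal T)$ be the suprema of those $\gamma\in[0,1]$ for which a γ-novel, eventually valid generator exists in the partial and the full setting. Define $P_{\rm part}(\mathcal T)$ and $P_{\rm full}(\mathcal T)$ in the same way, with precision one in place of eventual validity. The **profile** of $\mathcal T$ is $(V_{\rm part},V_{\rm full},P_{\rm part},P_{\rm full})$.

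It is convenient to leave the repeats unspecified. A **proposer** either outputs an unused string or passes in each round. Its **rate** on a run is $\liminf_n\nu_n/n$. Replacing repeats with passes turns a generator into a proposer. To prove rate at least $c\le1$, it suffices to check $\nu_n\ge(c-o(1))n$ along the passing rounds, since $\nu_n$ increases in every other round.

**Lemma 2.2.** *Let $0\le\gamma<c\le1$. Suppose a proposer has rate at least $c$ on every run of a setting, and write $H'_n$ for its hallucination count. Then that setting has*

1. *a γ-novel generator with $G\supseteq A$ and $H_n\le H'_n+O(1)$ on every run;*
2. *a γ-novel generator with $G=\Sigma^*$ and $H_n\le H'_n+O(\log n)$ on every run.*

*The implied constants may depend on the run.*

The proof, in Appendix A, uses the repetition and exploration rounds of Strauss et al. Applying the lemma to a generator whose novelty exceeds γ gives the last row of Figure 1.

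**Corollary 2.3.** *In either setting, if γ is below the capacity $V$, some γ-novel, eventually valid generator has recall at least that of $A$. If γ is below the capacity $P$, some γ-novel generator has precision and recall one.*

Our main result lists all profiles.

**Theorem 2.4.** *A quadruple $(v_p,v_f,p_p,p_f)\in[0,1]^4$ is the profile of a collection if and only if*
$$v_p\le v_f\le p_f,\qquad v_p\le p_p\le p_f,\qquad v_f\notin\left(\tfrac12,1\right).$$

We prove it at the end of §4.

**Relation to Panigrahi et al. (2026) and Li et al. (2026).** Panigrahi et al. (Theorem 1.6) show that, for 1-novel generators, the optimal fraction of valid outputs can be any number in $[0,1)$. Those generators need not know which outputs are valid. Theorem 2.4 shows that the interval $(\frac12,1)$ vanishes under full enumeration when the generator must eventually replace every error with a repeat. Our construction in §4 borrows their use of a tree with sure and unpredictable strings at each node, and adds a mechanism by which data unlock children.

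Our amplification adapts the normalization of Li et al., which is related to the locking sequences of Blum and Blum (1975). Their argument starts from a generator that always supplies an unseen string. We show that a count of novel outputs can replace this assumption.

## 3 Generation with perfect tail precision

### 3.1 Full exhaustions

Amplification needs only a surplus over $n/2$ that tends to infinity at some fixed rate.

**Theorem 3.1.** *Fix a function $\omega$ with $\omega(n)\to\infty$. Suppose that, on every full enumeration of every $T\in\mathcal T$, a proposer makes finitely many hallucinations and satisfies*
$$\nu_n\ge n/2+\omega(n)$$
*for all sufficiently large $n$. Then $\mathcal T$ has a 1-novel, eventually valid generator in the full setting.*

*Proof sketch.* Replay a large sample $S$ to the proposer, revealing unused strings first. This is the stealing strategy behind the recall bound of Kleinberg and Wei. It leaves at most half of $S$ to the proposer, which must therefore output a string outside $S$. Normalization selects a replay in which this string is valid, once $S$ contains a finite set depending only on $T$. We obtain a map $\varphi$ on finite sets, with $\varphi(S)\notin S$, such that every $T\in\mathcal T$ has a finite subset $W_T$ with
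$$W_T\subseteq S\subseteq T\quad\Longrightarrow\quad\varphi(S)\in T.\tag{1}$$
Iterating $\varphi$ supplies arbitrarily many valid strings. The full proof is in Appendix B. ∎

Example 1 shows that $\omega$ cannot be dropped.

**Corollary 3.2.** *The following are equivalent: (i) $V_{\rm full}(\mathcal T)>\frac12$; (ii) $\mathcal T$ has a 1-novel, eventually valid generator in the full setting; (iii) $\mathcal T$ is generatable in the limit in the sense of Kleinberg and Mullainathan.*

*Proof.* Under (i), the proof of Theorem 3.1 with $\omega(n)=\sqrt n$ gives a map satisfying (1). Li et al. (2026, Theorem 3.1) prove that (iii) gives such a map. Any such map gives (ii) by Lemma B.1, and gives (iii) by outputting $\varphi(A_n)$. Finally, (ii) implies (i). ∎

### 3.2 Partial exhaustions

The normalization relies on every valid string eventually appearing in the data. Bai et al. (2026) showed that omissions can make uncountable collections harder to generate. The next result shows that they also destroy the gap.

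**Theorem 3.3.** *For all $0\le u\le w\le1$, some collection has profile $(u,1,w,1)$.*

*Proof sketch.* Revealed *cues* let the generator infer *heads* at a prescribed rate, with finitely many exceptions. Each valid head has an infinite *column*, all but finitely many of whose strings are valid. One revealed head therefore suffices for novelty one. If only cues are revealed, the columns cannot be exploited. A generator that concentrates on one column may have picked an exceptional head. A generator that keeps changing columns may hit only their finitely many invalid strings. The full proof is in Appendix C. ∎

## 4 Generation with relaxed tail precision

Amplification feeds the generator's outputs back to it as data, so one invalid output can spoil all later ones. We now show that this obstacle cannot be avoided, even when hallucinations are arbitrarily rare.

**Theorem 4.1.** *Let $0\le a\le\frac12$ and $a\le b\le1$, and let $h:\mathbb N\to\mathbb N$ be nondecreasing and unbounded. There is a collection with profile $(a,a,b,b)$ and the following properties.*

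1. *For each $\gamma<b$, some γ-novel generator has $H_n\le h(n)+O(1)$ on every run of the partial setting.*
2. *For each $\gamma>b$, every γ-novel generator has $\limsup_nH_n/n\ge\gamma-b$ on some full enumeration.*

*Proof sketch.* Strings are attached to the nodes of a tree. Each node has a large set of *doubtful* strings, of which the target omits very few. Each child is indexed by a subset of these strings, called its *key*, and contributes to the target only if its whole key is valid. Outputting all doubtful strings costs few hallucinations. However, a key that is guessed without being observed is likely to contain an omitted string. The generator can thus use the current level but cannot reach the next one without data. The sizes of the sets at each node determine $a$ and $b$. The full proof is in Appendix D. ∎

The same capacities occur for countable collections when generators must be computable.

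**Corollary 4.2.** *For rational $a,b$ as above, some countable collection of decidable languages has profile $(a,a,b,b)$ when Definition 2.1 is restricted to total computable generators without oracles.*

*Proof.* Carry out Appendix D effectively with $h(n)=\lfloor\sqrt n\rfloor$, and keep only the decidable targets. Both proposers are computable, as is the conversion of Lemma 2.2 for rational γ. Against a computable generator, each stage of the adversary is computable, since the omitted sets can be chosen by finite search. Stage $d$ decides the membership of every string of depth $d$, so the resulting target is decidable. ∎

*Proof of Theorem 2.4.* The inequalities hold because the partial setting includes the full one and eventual validity implies precision one. Corollary 3.2 excludes $v_f\in(\frac12,1)$.

Conversely, take a quadruple satisfying the conditions. If $v_f=1$, then $p_f=1$ and Theorem 3.3 applies. Otherwise $v_f\le\frac12$. On disjoint sets of strings, build collections with profiles $(v_p,1,p_p,1)$ and $(v_f,v_f,p_f,p_f)$ by Theorems 3.3 and 4.1. The first revealed string tells the generator which of the two contains the target. The profile of their union is therefore the coordinatewise minimum, which is $(v_p,v_f,p_p,p_f)$. ∎

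## 5 Batched adversaries and randomized generators

The threshold is set by how much of a known finite set the generator can claim before the adversary reveals it. Changing that race changes the threshold. Both results below concern the full setting. Recall that $V_{\rm full}(\mathcal U)=\frac12$, by Example 1 and Corollary 3.2.

**Theorem 5.1.** *Suppose the adversary reveals exactly $k$ new strings per round. If $\mathcal T$ then has a γ-novel, eventually valid generator with $\gamma>k/(k+1)$, it has a 1-novel one, and $V_{\rm full}(\mathcal T)=1$. The collection $\mathcal U$ has such a generator for every $\gamma<k/(k+1)$.*

A randomized generator is **surely eventually valid** if it makes finitely many hallucinations on every run whose finite prefixes all have positive probability given the inputs. It is **γ-novel with high probability** if $\Pr[\nu_n<\gamma n]\to0$ uniformly over targets and full enumerations fixed in advance.

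**Theorem 5.2.** *Suppose one string is revealed per round. If $\mathcal T$ has a surely eventually valid generator that is γ-novel with high probability for some $\gamma>1-1/e$, then $V_{\rm full}(\mathcal T)=1$. The collection $\mathcal U$ has such a generator for every $\gamma<1-1/e$.*

The proofs are in Appendix E. The calculation giving $1-1/e$ comes from online matching (Karp et al., 1990). Cai et al. (2026) established this constant as the optimal randomized recall for countable collections.

## 6 Conclusion

For arbitrary collections, the γ-novel guarantees of Strauss et al. hold below the novelty capacity and fail above it. We determined all capacity profiles for deterministic generators with one new string per round. Under full enumeration and eventual validity, a generator can either avoid repeats entirely or be forced to repeat about half of its outputs, or more. Withheld data and infinitely many hallucinations each make every intermediate fraction possible. We leave open whether a gap remains for randomized generators that are only almost surely eventually valid.

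## A From proposers to generators

*Proof of Lemma 2.2.* Simulate the proposer, and let $R=\{2,4,8,\ldots\}$. In round $n$, use the first rule that applies.

1. If $n\notin R$ and the proposer outputs a string outside $G_{n-1}$, output that string.
2. If $\nu_{n-1}<\gamma n$, output the least unused string.
3. Output the least string of $A_n\setminus G_{n-1}$. For the second generator, if $n\in R$, output the least string of $\Sigma^*\setminus G_{n-1}$ instead.

Rules 1 and 2 give novel outputs, and rule 3 applies only when $\nu_{n-1}\ge\gamma n$. By induction, $\nu_n\ge\gamma n$ for all $n$.

A string proposed in a round $i\notin R$ belongs to $G_i\setminus A_i$, so it was novel when the generator output it. If $\nu'_n$ counts proposals, then $\nu_n\ge\nu'_n-\log_2n$. Since $c>\gamma$, rule 2 applies only finitely often. Repeats are valid, so both hallucination bounds follow.

All sufficiently late rounds in $R$ use rule 3, and each string has finitely many predecessors. Hence $G\supseteq A$ for the first generator and $G=\Sigma^*$ for the second. ∎

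## B Amplification

### B.1 Normalization

**Lemma B.1.** *If a map $\varphi$ with $\varphi(S)\notin S$ satisfies (1), then $\mathcal T$ has a 1-novel, eventually valid generator in the full setting, for any batch size.*

*Proof.* In round $n$, put $S_0=A_n$ and $S_{i+1}=S_i\cup\{\varphi(S_i)\}$. The strings $\varphi(S_i)$ are distinct and lie outside $A_n$. Output the first one outside $G_{n-1}$. Once $W_T\subseteq A_n$, induction gives $S_i\subseteq T$ for all $i$. ∎

Fix a batch size and a possibly randomized generator or proposer. A **history** is a finite sequence of complete rounds that has positive probability given its inputs. It is **over** $X$ if all its revealed strings lie in $X$. Fix a set $\mathcal B$ of histories. Call a history **bad for** $X$ if it lies in $\mathcal B$ or its last round has an output outside $X$.

The next lemma adapts the proof of Li et al. (2026, Theorem 3.1).

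**Lemma B.2.** *Suppose the following hold for every $T\in\mathcal T$.*

- *(a) No run on a full enumeration of $T$ has infinitely many prefixes that are histories bad for $T$.*
- *(b) For every history $\sigma$ over $T$, and every sufficiently large finite $S\subseteq T$ containing its inputs, some proper extension of $\sigma$ over $S$ is bad for $S$.*

*Then there is a map $\varphi$ with $\varphi(S)\notin S$ that satisfies (1).*

Here "sufficiently large" refers to $|S|$, with a threshold that may depend on $\sigma$ and $T$.

*Proof.* Number the countably many histories. For a set $X$, define its **chain** by starting with the empty history $\tau_0$ and making the following choices for $j=1,2,\ldots$

- Let $\sigma_j$ be the first history over $X$ that extends or equals $\tau_{j-1}$ and reveals the $j$ smallest elements of $X$.
- Let $\tau_j$ be the first history over $X$ that properly extends $\sigma_j$ and is bad for $X$.

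Stop when a choice is impossible. The chain of a finite set $S$ is finite, because histories over $S$ have bounded length. Let $\varphi(S)$ be the last-round output of the latest $\tau_j$ whose last round has an output outside $S$. If there is none, let $\varphi(S)$ be the least string outside $S$.

Fix $T\in\mathcal T$. An infinite chain for $T$ would enumerate $T$ fully and contradict (a). The choice of $\sigma_j$ is always possible for $T$. So the chain ends at some $\sigma_J$, and
$$\text{no proper extension of }\sigma_J\text{ over }T\text{ is bad for }T.\tag{2}$$

Choose a finite $W_T\subseteq T$ that is large enough for (b) at $\sigma_J$ and contains

- the $J$ smallest elements of $T$;
- all inputs of $\sigma_J$;
- every element of $T$ that is the last-round output of a history numbered before one of $\tau_1,\ldots,\tau_{J-1}$.

Let $S$ be finite with $W_T\subseteq S\subseteq T$. We show by induction that the chains of $S$ and $T$ agree up to $\sigma_J$.

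When $\sigma_j$ is chosen, every candidate for $S$ is a candidate for $T$, and the choice for $T$ is a candidate for $S$. So the choices agree.

When $\tau_j$ is chosen, with $j<J$, the choice for $T$ is over $S$ and bad for $S$. Any earlier-numbered proper extension of $\sigma_j$ over $S$ is not bad for $T$. It is therefore outside $\mathcal B$, and its last-round output, if any, lies in $T$ and hence in $W_T$. So it is not bad for $S$, and the choices agree again.

By (b), the chain of $S$ has a member $\tau_J$. Each of its members $\tau_j$ with $j\ge J$ is bad for $S$ but, by (2), not bad for $T$. Each therefore ends with an output in $T\setminus S$. Hence $\varphi(S)\in T$. ∎

### B.2 Forcing an output outside the sample

*Proof of Theorem 3.1.* We prove a version with exactly $k$ reveals per round and the eventual bound $\nu_n\ge kn/(k+1)+\omega(n)$. The theorem is the case $k=1$. Let $\mathcal B$ consist of the nonempty histories that violate this bound in their final round. Condition (a) holds by assumption.

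For (b), take a history $\sigma$ of $\ell$ rounds and a large finite set $S$ containing its inputs. Continue within $S$ until round $n=\lfloor|S|/k\rfloor>\ell$, always revealing unused strings first. If some output after round $\ell$ lies outside $S$, we have a bad extension.

Otherwise, consider a round after $\ell$ that has an output. An unused string of $S$ remained after the adversary's move, so all $k$ revealed strings were unused as well. The round thus consumes $k+1$ unused strings of $S$. Consequently,
$$\nu_n\le\ell+\frac{|S|}{k+1}\le\frac{kn}{k+1}+\ell+1.$$
For large $|S|$ we have $\omega(n)>\ell+1$, so the final history lies in $\mathcal B$. This proves (b), and Lemmas B.2 and B.1 finish the proof. ∎

## C Partial exhaustions

*Proof of Theorem 3.3.*

**The collection.** Block $i\in\mathbb N$ consists of an infinite set $K_i$ of **cues**, two sets of **heads** with
$$|E_i|=\lceil ui^2\rceil,\qquad|F_i|=\lceil(w-u)i^2\rceil+i,$$
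and an infinite **column** $Z_y$ for each of its heads $y$. All these sets are pairwise disjoint, and they need not cover $\Sigma^*$. A subset $T$ of their union is a target if the following hold.

1. We have $|T\cap K_i|\le i^2$ for all $i$, and $T$ meets infinitely many $K_i$.
2. For all but finitely many $i$ such that $T$ meets $K_i$, we have $E_i\subseteq T$ and $|F_i\setminus T|\le1$.
3. If a head $y$ is in $T$, then $Z_y\setminus T$ is finite. If it is not, then $Z_y\cap T=\emptyset$.

**Lower bounds on capacity.** Once a head $y$ or a string of $Z_y$ is revealed, output unused strings of $Z_y$ forever. This costs finitely many hallucinations. Every target contains a head, so in the full setting this event must occur. Outputting arbitrary unused strings until then shows $V_{\rm full}=P_{\rm full}=1$.

In the partial setting, it remains to describe a proposer for as long as only cues have appeared. Call a block *touched* if one of its cues has been revealed.

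The first proposer outputs unused strings from the sets $E_i$ of touched blocks and passes when none remain. It makes finitely many errors. When it passes, $\nu_n\ge\sum_{i\text{ touched}}ui^2\ge un$.

The second proposer uses $E_i\cup F_i$ and finishes one block before starting another. When it passes, $\nu_n\ge wn$. Block $i$ has at least $i$ heads, so it starts $O(\sqrt n)$ blocks in $n$ rounds. By condition 2, it makes $O(\sqrt n)$ errors.

Lemma 2.2 now gives $V_{\rm part}\ge u$ and $P_{\rm part}\ge w$.

**The adversary.** Fix a γ-novel generator. In stage $j$, choose $i_j>i_{j-1}$ such that no string of block $i_j$ has been output. Also make $i_j$ exceed the number of earlier rounds plus the number of heads in previously chosen blocks. Reveal $i_j^2$ cues of this block, each unused when revealed. Let $n_j$ be the last round of the stage.

This fixes $A$ and all outputs. Let $T^0$ consist of $A$ and all heads and columns of the chosen blocks. It is a target. A novel output made by round $n_j$ that lies in $T^0$ must be a head or column string of one of the first $j$ chosen blocks. These blocks have $(w+o(1))n_j$ heads, of which $(u+o(1))n_j$ lie in the sets $E_i$.

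**Upper bound for eventual validity.** Suppose $\gamma>u$ and the generator is eventually valid. Only finitely many outputs lie outside $T^0$. By the count above, infinitely many lie in the sets $F_i$ or the columns of chosen blocks. There are three cases.

- The outputs meet infinitely many of these sets $F_i$. Delete from $T^0$ one output head from each such set, together with its column.
- Some column contains infinitely many outputs. Delete that column and its head.
- Neither holds. Then the columns contain infinitely many outputs in total but finitely many each. Delete all these outputs.

Each case gives a target containing $A$ on which the generator hallucinates infinitely often. This contradiction shows $V_{\rm part}\le u$.

**Upper bound for precision one.** Suppose $\gamma>w$ and the generator has precision one. Each fixed column receives $o(n)$ of the first $n$ outputs, since deleting it and its head from $T^0$ leaves a target containing $A$.

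Each block has finitely many columns. We can therefore choose $0=j_0<j_1<\cdots$ such that the columns of the first $j_{r-1}$ chosen blocks receive at most $n_{j_r}/r$ outputs by round $n_{j_r}$.

For each $r$, delete from $T^0$ all strings output by round $n_{j_r}$ in the columns of the blocks chosen in stages $j_{r-1}+1,\ldots,j_r$. Each column loses finitely many strings, so the result is a target containing $A$. For this target,
$$H_{n_{j_r}}\ge(\gamma-w-o(1))\,n_{j_r}.$$
This contradiction shows $P_{\rm part}\le w$. ∎

## D Relaxed tail precision

We prove Theorem 4.1. Replacing $h(n)$ by $\min(h(n),\lfloor\sqrt n\rfloor)$, we may assume $h(n)=o(n)$.

### D.1 The collection

We build a rooted tree level by level, with the root at depth 1. Level $d$ has an integer parameter $q_d$, and we put
$$s_d=dq_d,\qquad f_d=\lfloor(b-a)s_d\rfloor+2q_d.$$
A node $v$ of depth $d$ owns three sets of strings:

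- a set $E_v$ of **sure** strings, divided into $\lfloor as_d\rfloor$ pairs;
- a set $F_v$ of $f_d$ **doubtful** strings;
- an infinite set $J_v$ of **fillers**.

All these sets are pairwise disjoint, and they need not cover $\Sigma^*$. The depth of a string is the depth of its owner. Node $v$ has one child for each $q_d$-element subset of $F_v$, which is that child's **key**.

Let $N_d$ be the number of nodes of depth at most $d$. Let $c_d$ be the sum of $s_j+f_j$ over all nodes of depth $j<d$. Both are determined before $q_d$ is chosen. Choose $q_d$ so that
$$q_d\ge\max(d^2,c_d),\qquad h(q_d)\ge(d+1)^2(N_d+1).\tag{3}$$
In particular, $q_d$ is strictly increasing.

A target is specified by two choices at each node $v$ of depth $d$: an omitted set $D_v\subseteq F_v$ of size $d^2$, and a set $J'_v\subseteq J_v$ of size $s_d-|E_v|$. The latter size is nonnegative because $a\le\frac12$. The root is **live**. A child of $v$ is live if $v$ is live and the child's key avoids $D_v$. The target is
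$$T=\bigcup_{v\text{ live}}\bigl(E_v\cup(F_v\setminus D_v)\cup J'_v\bigr).$$
Since $f_d-d^2\ge q_d$, every live node has a live child, so $T$ is infinite. It has at most $c_d\le s_d/d$ strings of depth less than $d$.

### D.2 Lower bounds on capacity

Call a node **known** if one of its strings has been revealed, if its whole key has been revealed, or if it is an ancestor of such a node. Known nodes are live, and there are finitely many at any time. The proposer uses the first rule that applies.

1. If the revealed string is sure and its partner is unused, output the partner.
2. If a known node has an unused doubtful string, output one. Keep the node last selected by this rule until its doubtful strings are all used. When selecting a new node, take an eligible one of least depth.
3. If a known node has an unused sure string, output one.
4. Pass.

**Novelty.** Consider a passing round $n$. Let $d$ be the greatest depth of a known node, and let $m$ be the number of known nodes of that depth. Each of them has fewer than $q_d$ revealed doubtful strings, since otherwise one of its children would be known. Therefore
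$$n\le c_d+m(s_d+q_d)\le ms_d(1+2/d).\tag{4}$$

All sure and doubtful strings of these nodes are used. Every sure pair contains an output, because its first used member was either output or triggered rule 1. At least $f_d-q_d$ doubtful strings of each node were output. Thus $\nu_n\ge m(bs_d-2)$.

The target has finitely many strings at each depth, so $d\to\infty$ as $n\to\infty$. By (4), the rate is at least $b$ on every run of the partial setting.

**Hallucinations.** Only rule 2 can err. Fix $n\ge q_1$, and now let $d$ be the largest index with $q_d\le n$. At most $2n$ strings are used by round $n$. Since $f_j\ge2q_j$, a node whose doubtful strings are all used has depth at most $d$.

This covers every node selected by rule 2 except possibly the latest. The latest is either the root or has a parent whose doubtful strings are all used, so its depth is at most $d+1$. By (3),
$$H_n\le d^2N_d+(d+1)^2\le h(q_d)\le h(n).$$
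Lemma 2.2 gives property 1 and $P_{\rm part}\ge b$.

**Eventual validity.** Omit rule 2. The proposer then never errs. At passing rounds, (4) still holds and $\nu_n\ge m\lfloor as_d\rfloor$. Hence $V_{\rm part}\ge a$.

### D.3 Upper bounds on capacity

Fix a γ-novel generator. We build a target and a full enumeration of it in stages.

At the start of stage $d$, all choices at smaller depths are fixed, and exactly the target strings of smaller depth have been revealed. This has taken at most $c_d$ rounds. Let $L$ be the set of live nodes of depth $d$, and put $m=|L|\ge1$. The stage has three steps.

1. Reveal one member of each sure pair of the nodes in $L$. Whenever the latest output lies in such a pair with no revealed member, reveal its partner next. Afterwards, reveal the remaining sure strings of these nodes.
2. For each $v\in L$, reveal $s_d-|E_v|$ fillers of $v$, each unused when revealed. These form $J'_v$. Let $n_d$ be the number of rounds played by the end of this step.
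3. Choose the sets $D_v$ as described below, and reveal $F_v\setminus D_v$ for each $v\in L$.

Whatever is chosen in step 3, the result is a full enumeration of a target. So $\nu_{n_d}\ge\gamma n_d$. We also have $n_d\ge ms_d$ and $c_d\le n_d/d$.

During the stage, each sure pair of a node in $L$ receives at most one novel output. Indeed, after the first such output, its partner either has been revealed or is revealed next.

Call a novel output **exposed** if it is made in steps 1–2 and lies outside $\bigcup_{v\in L}E_v$. The number of exposed outputs is at least
$$\gamma n_d-c_d-ams_d\ge(\gamma-a-1/d)\,n_d.\tag{5}$$
An exposed output is neither a target string of smaller depth nor a member of any $J'_v$ with $v\in L$. It is therefore of one of three types:

- (i) it lies outside the target regardless of later choices;
- (ii) it lies in $F_v$ for some $v\in L$;
- (iii) it belongs to the subtree rooted at a child of some $v\in L$.

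**Eventual validity.** Let $\gamma>a$. By (5), every sufficiently late stage has an exposed output. Pick one. If it has type (ii), put it in $D_v$. If it has type (iii), make $D_v$ meet the key of the relevant child. Make all other choices arbitrarily. The output is invalid in every case, so the generator hallucinates infinitely often. Hence $V_{\rm full}\le a$.

**Precision.** Let $\gamma>b$. At most $mf_d\le(b-a+2/d)n_d$ outputs have type (ii). By (5), at least $(\gamma-b-3/d)n_d$ have type (i) or (iii).

Suppose each $D_v$ is chosen uniformly at random. Since $f_d\le3dq_d$, a fixed key avoids $D_v$ with probability at most
$$(1-q_d/f_d)^{d^2}\le e^{-d/3}.$$
By averaging, some choice of the sets $D_v$ ensures
$$H_{n_d}\ge(1-e^{-d/3})(\gamma-b-3/d)\,n_d,$$
regardless of later stages. Making this choice in every stage proves property 2 and $P_{\rm full}\le b$.

Together with D.2, this gives the profile $(a,a,b,b)$. ∎

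## E Other thresholds

### E.1 Batched adversaries

*Proof of Theorem 5.1.* Appendix B.2, with $\omega(n)=\sqrt n$, gives a map satisfying (1). Lemma B.1 then proves the first claim.

For $\mathcal U$, call a block touched once one of its strings is revealed. Propose an unused string of a touched block whenever there is one. At a passing round $n$, let $U$ be the union of the $t$ touched blocks. All of $U$ is used, and $|U|\ge\max(kn,t^2)$.

A round with an output consumes at most $k+1$ unused strings. A passing round consumes at most $k$, and if it consumes any, it uses up the last unused string of some block. Hence
$$|U|\le(k+1)\nu_n+k\sqrt{|U|}.$$
The rate is therefore at least $k/(k+1)$, and the proposer never errs. The proof of Lemma 2.2 applies unchanged. ∎

### E.2 Randomized generators

*Proof of Theorem 5.2.*

**Amplification.** Apply Lemma B.2 with $\mathcal B=\emptyset$. Sure eventual validity gives (a).

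For (b), let $\sigma$ be a history over $T$ with $\ell$ rounds and probability $p>0$ given its inputs. Suppose $S\subseteq T$ contains these inputs, has size $n=\ell+M$ with $M\ge1$, and admits no bad proper extension of $\sigma$. We show that $n$ is bounded.

Reveal the other $M$ strings of $S$ in an independent, uniformly random order, and condition on $\sigma$. All outputs in these $M$ rounds lie in $S$. Let $p_i$ be the probability that the output in round $\ell+i$ is novel. Then $p_M=0$.

For $0\le i<M$, let $z_i$ be the fraction of the $M-i$ unrevealed strings of $S$ that have been output by the end of round $\ell+i$. Removing a uniformly random unrevealed string preserves this fraction in expectation, so
$$\mathbb E z_i=\mathbb E z_{i-1}+\frac{p_i}{M-i}.$$
It follows that $\sum_{i<M}p_i/(M-i)\le1$. Put $\theta=M/e$. Since $0\le p_i\le1$,
$$\sum_ip_i\le\theta+\sum_{j=1}^{M-1}\Bigl(1-\frac\theta j\Bigr)_+\le\theta+\int_\theta^M\Bigl(1-\frac\theta x\Bigr)dx=\Bigl(1-\frac1e\Bigr)M.$$

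Thus $\mathbb E[\nu_n\mid\sigma]\le\ell+(1-1/e)n$. For large $n$, Markov's inequality gives $\Pr[\nu_n<\gamma n\mid\sigma]\ge\delta$, where $\delta>0$ depends only on γ.

Some fixed order therefore has $\Pr[\nu_n<\gamma n]\ge p\delta$, and it extends to a full enumeration of $T$. For large $n$, this contradicts γ-novelty with high probability. So (b) holds, and Lemmas B.2 and B.1 give $V_{\rm full}(\mathcal T)=1$.

**Sharpness.** For $\mathcal U$, answer each revealed string with a uniformly random unused string of its block, and repeat if there is none. This generator never hallucinates. Fix $\gamma<c<1-1/e$ and a full enumeration.

Consider a target block of large size $M$, and count only the rounds in which one of its strings is revealed. Define $z_i$ for this block as above, and let $I_i$ indicate a novel output in its $i$-th round.

Condition on which of the reveals so far had already been output. Then the set of strings that have been output but not revealed is a uniformly random subset, of the given size, of the unrevealed strings. This follows by induction: both conditioning on the status of the next reveal and adding a uniformly random unused string preserve uniformity. Consequently,
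$$X_i=z_i-\sum_{j\le i}\frac{I_j}{M-j}$$
is a martingale with $X_0=0$ and $|X_i-X_{i-1}|\le1/(M-i)$.

Put $r=\lceil cM\rceil$. If the block yields fewer than $cM$ novel outputs in total, then $z_r=1$, and so
$$X_r\ge1+\ln(1-c)-o(1).$$
The right side is bounded away from zero for large $M$, while $\operatorname{Var}X_r=O(1/M)$. By Chebyshev's inequality, the block fails in this way with probability $O(1/M)$, uniformly over orders.

A block that does not fail yields at least $cj$ novel outputs from its first $j$ reveals, for every $j$. So $\nu_n\ge c(n-Y_n)$, where $Y_n$ counts those of the first $n$ reveals that lie in failing blocks. Only finitely many strings lie in blocks of any bounded size, so $\mathbb EY_n=o(n)$ uniformly over enumerations. Markov's inequality gives $\Pr[\nu_n<\gamma n]\to0$ uniformly. ∎
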